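\documentclass{article}
\usepackage[centering,margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=blue}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\prox}[1]{\mathrm{prox}_{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2\rangle_P}
\newcommand{\xstar}{x^{\star}}
\newcommand{\zstar}{z^{\star}}
\newcommand{\Zstar}{\mathcal{Z}^{\star}}
\newcommand{\kp}{k_{\textup{p}}}
\newcommand{\ki}{k_{\textup{i}}}
\newcommand{\ce}{c_{\textup{exp}}}
\newcommand{\cl}{c_{\textup{lin}}}
\newcommand{\tld}{t_{\textup{cross}}}
\newcommand{\amax}{a_{\textup{max}}}
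\newcommand{\loc}{\textup{L}}
\newcommand{\linexp}{\operatorname{lin-exp}}

\title{\bf Cocoercivity and a Short Convergence Proof for the\\ PI Proximal Gradient Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Centorrino, Rossi, Bullo, and Russo for the \emph{proportional--integral proximal gradient dynamics} (PI--PGD), a feedback system that solves composite minimization problems with affine constraints. First, a three-line computation shows that the negative of the closed-loop vector field is cocoercive in a weighted Euclidean norm. Then, we derive both parts of the theorem from this one inequality: every solution converges to a stationary point, and convergence is linear-exponential if that point is locally exponentially stable. The proof needs no Jacobians, matrix inequalities, invariance principle, or auxiliary norm. It also widens the range of the proximal parameter from $\gamma \le 1/L$ to $\gamma < 4/L$.
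\end{abstract}

\section{Introduction}
We consider the composite optimization problem (OP)
\begin{equation}
\label{eq:op}
\begin{aligned}
\min_{x \in \R^n} \ & f(x) + g(x)\\
\text{s.t. } & Ax = b,
\end{aligned}
\end{equation}
with $f\colon \R^n \to \R$ strongly convex and $L$-smooth, $g\colon \R^n \to \R$ convex but not necessarily differentiable, $A \in \R^{m\times n}$, and $b \in \R^m$. Centorrino, Rossi, Bullo, and Russo~\cite{CRBR} solve~\eqref{eq:op} with a proximal gradient flow whose Lagrange multiplier is supplied by a PI controller. Their main result, \cite[Theorem~3]{CRBR}, says that the closed loop, called the PI--PGD, converges to a stationary point from every initial condition. It also says that, if this point is locally exponentially stable, the error obeys a bound that is linear in time up to a crossing time and exponential after it. Our aim is to prove this theorem by more elementary means.

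\textit{Literature review:}
The design in~\cite{CRBR} builds on the multiplier control framework of~\cite{CFPR}. The subsequent works~\cite{CHBL1,CHBL2} treat differentiable costs, and the original proof is the only proof of~\cite[Theorem~3]{CRBR} that we know. It has three stages. Weak contractivity is obtained from a matrix inequality for the almost-everywhere Jacobian, using a Schur complement and a lemma of Qu and Li~\cite{QL}. Convergence then follows from a second dissipation estimate and an analysis of the $\omega$-limit set. For the rate, a norm giving local strong contractivity is taken from~\cite{Strom}, and the two-norm theorem of~\cite{CDGRB} is invoked.

Several ingredients of our proof are known. Firm nonexpansiveness is used in the second stage of~\cite{CRBR} to cancel the multiplier term between a solution and an equilibrium; related cancellations appear in~\cite{ZYHX,BCL}. The passage from cocoercivity to convergence is the standard Fej\'er--Opial argument, see~\cite{AA,BC}, and the threshold $4/L$ occurs in~\cite{AA} for the flow without multipliers. Monotone flows have non-increasing speed~\cite{Brezis}. Error bounds yield exponential rates~\cite{CET} and, in discrete time, are necessary for linear convergence~\cite{LTT}. Comparing a distant state with a point on the segment joining it to the equilibrium is a device used in~\cite{CJB,CDGRB}, and the saturated differential inequality~\eqref{eq:sat} is derived in~\cite[Lemma~III.3]{CDGRB} under local strong contractivity.

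\textit{Contributions:}
We observe that the negative of the PI--PGD vector field is \emph{cocoercive} in the norm used in~\cite{CRBR}. After the multiplier term cancels, what is left is a gradient step of length $\gamma/2$, and the Cauchy--Schwarz inequality finishes the estimate (Lemma~\ref{lem:coco}). This fact does the work of all three stages above. It contains weak contractivity. It makes the velocity square integrable, which gives convergence. It also turns local exponential stability into strict decay of the \emph{same} norm, so that neither a second norm nor the two-norm theorem is needed. The resulting proof of Theorem~\ref{thm:main} uses only the textbook facts recalled in Section~\ref{sec:prelim}. Finally, an example shows that the second norm may fail to exist when $g$ is non-smooth, so avoiding it also closes a gap in the original argument.

\section{Mathematical Preliminaries}
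\label{sec:prelim}
For any quantity $v$ evaluated at two points, labeled $1$ and $2$, we write $\Delta v := v_1 - v_2$. For instance, $\Delta \nabla f = \nabla f(x_1) - \nabla f(x_2)$.

\paragraph{Norms and Inner Products.}
The Euclidean norm is $\norm{\cdot}$. A symmetric matrix $P \succ 0$ defines the inner product $\ip{z}{w} := z^\top P w$, the norm $\norm{\cdot}_P$, and the closed balls $B_P(z,r)$.

\paragraph{Convex Analysis and Proximal Operators.}
Let $g$ be convex, closed, and proper, and let $\gamma>0$. The point $u = \prox{\gamma g}(y)$ is characterized by $y - u \in \gamma\, \partial g(u)$. The map $y \mapsto u$ is \emph{firmly nonexpansive}~\cite[Proposition~12.28]{BauschkeCombettes}:
\begin{equation}
\label{eq:firm}
\norm{\Delta u}^2 \le \Delta u^\top \Delta y .
\end{equation}
Let $f$ be $\rho$-strongly convex and $L$-smooth, i.e., $f - \frac{\rho}{2}\norm{\cdot}^2$ is convex and $\nabla f$ is $L$-Lipschitz. Then $\Delta x^\top \Delta\nabla f \ge \rho \norm{\Delta x}^2$ and $\norm{\Delta \nabla f}^2 \le L\, \Delta x^\top \Delta \nabla f$~\cite[Corollary~18.17]{BauschkeCombettes}. Expanding the square gives the familiar fact that a gradient step of length $s \in \left]0,2/L\right[$ is a contraction:
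\begin{equation}
\label{eq:step}
\norm{\Delta x - s \Delta \nabla f}^2 \le \norm{\Delta x}^2 - s(2 - sL)\,\Delta x^\top \Delta\nabla f \le \bigl(1 - s\rho(2 - sL)\bigr)\norm{\Delta x}^2 .
\end{equation}
We also use the \emph{sum rule}: if the relative interiors of the domains of finitely many proper convex functions have a common point, then the subdifferential of their sum is the sum of their subdifferentials~\cite[Theorem~23.8]{Rockafellar}.

\subsection{Convergence Notions for Dynamical Systems}
Let $F$ be globally Lipschitz, so that $\dot z = F(z)$ has a unique global $C^1$ solution $t \mapsto \phi_t(w)$ from each initial condition $w$. An equilibrium $\zstar$ is \emph{locally exponentially stable} if there are $r, c>0$ and $M \ge 1$ such that
\begin{equation}
\label{eq:les}
\norm{\phi_t(w) - \zstar}_P \le M \e^{-ct} \norm{w - \zstar}_P, \quad \text{for all } w \in B_P(\zstar,r) \text{ and } t \ge 0.
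\end{equation}
Only the constants in this definition depend on the choice of norm.

\begin{definition}[Linear-exponential convergence]
\label{def:linexp}
The solutions \emph{converge linear-exponentially} to $\zstar$ with respect to $\norm{\cdot}_P$ if there are $r, \ce>0$ with the following property. For every solution $z(t)$, with $q := \norm{z(0) - \zstar}_P$, and every $t \ge 0$:
\begin{enumerate}
\item if $q \le r$, then $\norm{z(t) - \zstar}_P \le q\,\e^{-\ce t}$;
\item if $q > r$, then, with $\cl := \ce r$ and $\tld := (q-r)/\cl$,
\[
\norm{z(t) - \zstar}_P \le \linexp(t; q, \cl, \ce, \tld) :=
\begin{cases}
q - \cl t & \textup{if } t \le \tld,\\
(q - \cl \tld)\, \e^{-\ce (t - \tld)} & \textup{if } t > \tld.
\end{cases}
\]
\end{enumerate}
\end{definition}
These are the two bounds of~\cite[Theorem~2]{CRBR}, with the parameters of~\cite[Theorem~III.4]{CDGRB}. The terminology of~\cite{CRBR} allows a separate local norm $\norm{\cdot}_{\loc}$, at the cost of an overshoot factor~\cite[Theorem~III.6]{CDGRB}. Definition~\ref{def:linexp} is the case $\norm{\cdot}_{\loc} = \norm{\cdot}_P$, which has no overshoot.

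\section{Composite Optimization via PI Control of the Multipliers}
Let $z = (x,\lambda) \in \R^{n+m}$, fix $\gamma>0$, and set
\[
u = u(z) := \prox{\gamma g}\bigl(x - \gamma \nabla f(x) - \gamma A^\top \lambda\bigr).
\]
The PI--PGD of~\cite{CRBR} couples the plant $\dot x = u - x$ with the controller $\dot\lambda = \kp A \dot x + \ki (Ax - b)$. The convergence theorem concerns equal gains $\kp = \ki = k > 0$, for which the closed loop is
\begin{equation}
\label{eq:pipgd}
\dot z = F(z) :=
\begin{bmatrix}
u - x\\
k(Au - b)
\end{bmatrix}.
\end{equation}
The map $F$ is globally Lipschitz because $\nabla f$ and $\prox{\gamma g}$ are. A pair $(x,\lambda)$ is a \emph{stationary point} of~\eqref{eq:op} if $Ax = b$ and $0 \in \nabla f(x) + \partial g(x) + A^\top\lambda$. We write $\Zstar$ for the set of such pairs and begin with the affine case of~\cite[Lemma~1]{CRBR}.

\begin{lem}[Equilibria of~\eqref{eq:pipgd}]
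\label{lem:equilibria}
The equilibrium set of~\eqref{eq:pipgd} is $\Zstar$.
\end{lem}
\begin{proof}
We have $F(z) = 0$ exactly when $u = x$ and $Ax = b$. By the characterization of the proximal operator, $u = x$ is equivalent to $-\nabla f(x) - A^\top \lambda \in \partial g(x)$.
\end{proof}

\section{Convergence of the PI--PGD}
\label{sec:convergence}
We work under the hypotheses of~\cite{CRBR}.
\begin{assumption*}
The data of problem~\eqref{eq:op} satisfy:
\begin{enumerate}[label=\textup{($A$\arabic*)}]
\item \label{ass:f} $f$ is $\rho$-strongly convex, with $\rho>0$, and $L$-smooth;
\item \label{ass:A} $A$ has full row rank, and $AA^\top \preceq \amax I_m$.
\end{enumerate}
\end{assumption*}
The feasible set is then a nonempty affine space, on which the continuous, strongly convex cost has a unique minimizer $\xstar$. The sum rule, applied to $f$, $g$, and the indicator of this space, shows that $x$ is a minimizer exactly when $(x,\lambda) \in \Zstar$ for some $\lambda$. Hence $\Zstar = \{\xstar\} \times \Lambda^\star$, and the set $\Lambda^\star$ of multipliers is nonempty. As in~\cite[Theorem~3]{CRBR}, let
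\begin{equation}
\label{eq:P}
P = \begin{bmatrix} p I_n & 0\\ 0 & I_m \end{bmatrix}, \qquad p = \frac{k}{\gamma}.
\end{equation}

Our first result is the inequality on which the rest of the analysis is based.

\begin{lem}[Cocoercivity of~\eqref{eq:pipgd}]
\label{lem:coco}
Let Assumptions~\ref{ass:f} and~\ref{ass:A} hold, and let $k>0$ and $\gamma \in \left]0, 4/L\right[$. Then there is $\beta>0$ such that
\begin{equation}
\label{eq:coco}
\ip{z_1 - z_2}{F(z_1) - F(z_2)} \le -\beta \norm{F(z_1) - F(z_2)}_P^2, \quad \text{for all } z_1, z_2 \in \R^{n+m}.
\end{equation}
\end{lem}
\begin{proof}
By~\eqref{eq:step} with $s = \gamma/2$, we have $\norm{\Delta x - \frac{\gamma}{2}\Delta\nabla f} \le \theta \norm{\Delta x}$, where $\theta := \sqrt{1 - \gamma\rho(1 - \gamma L/4)} < 1$. By~\eqref{eq:firm}, we have $\gamma\, \Delta\lambda^\top A \Delta u \le \Delta u^\top(\Delta x - \gamma \Delta \nabla f) - \norm{\Delta u}^2$. Since $k = p\gamma$,
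\begin{align*}
\tfrac{1}{p}\ip{\Delta z}{\Delta F}
&= \Delta x^\top (\Delta u - \Delta x) + \gamma\, \Delta\lambda^\top A \Delta u\\
&\le 2\,\Delta u^\top \bigl(\Delta x - \tfrac{\gamma}{2} \Delta \nabla f\bigr) - \norm{\Delta x}^2 - \norm{\Delta u}^2\\
&\le -(1-\theta)\bigl(\norm{\Delta x}^2 + \norm{\Delta u}^2\bigr),
\end{align*}
where the last line uses Cauchy--Schwarz and $2\norm{\Delta u}\norm{\Delta x} \le \norm{\Delta x}^2 + \norm{\Delta u}^2$. On the other hand,
\[
\tfrac{1}{p}\norm{\Delta F}_P^2 = \norm{\Delta u - \Delta x}^2 + \gamma k \norm{A\Delta u}^2 \le (2 + \gamma k \amax)\bigl(\norm{\Delta x}^2 + \norm{\Delta u}^2\bigr).
\]
Thus~\eqref{eq:coco} holds with $\beta = (1-\theta)/(2 + \gamma k \amax)$.
\end{proof}

We can now prove the convergence theorem. For $\gamma \le 1/L$ it is~\cite[Theorem~3]{CRBR}, with the norm $\norm{\cdot}_{\loc}$ of that statement equal to $\norm{\cdot}_P$.

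\begin{thm}[Global convergence of~\eqref{eq:pipgd}]
\label{thm:main}
Let Assumptions~\ref{ass:f} and~\ref{ass:A} hold, let $\kp = \ki = k > 0$ and $\gamma \in \left]0, 4/L\right[$, and let $P$ be given by~\eqref{eq:P}. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \label{item:conv} every solution $z(t) = (x(t),\lambda(t))$ of~\eqref{eq:pipgd} converges to some $\bar z = (\xstar, \bar\lambda) \in \Zstar$; in particular, $x(t) \to \xstar$;
\item \label{item:rate} if an equilibrium $\zstar$ is locally exponentially stable, then the solutions of~\eqref{eq:pipgd} converge linear-exponentially to $\zstar$ with respect to $\norm{\cdot}_P$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:coco}, any two solutions satisfy
\begin{equation}
\label{eq:dissipation}
\frac12 \frac{d}{dt}\norm{z_1(t) - z_2(t)}_P^2 \le -\beta \norm{F(z_1(t)) - F(z_2(t))}_P^2 \le 0 .
\end{equation}

\emph{Item~\ref{item:conv}.} In~\eqref{eq:dissipation}, take $z_1 = z$ and let $z_2$ be any equilibrium. This shows that $z(t)$ is bounded and that $\int_0^\infty \norm{F(z(t))}_P^2\,dt < \infty$. Hence there are times $t_j \to \infty$ along which $F(z(t_j)) \to 0$ and $z(t_j)$ converges to some $\bar z$. By continuity $F(\bar z) = 0$, so $\bar z \in \Zstar$. By~\eqref{eq:dissipation} again, $\norm{z(t) - \bar z}_P$ is non-increasing. As it tends to zero along $t_j$, we conclude that $z(t) \to \bar z$.

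\emph{Item~\ref{item:rate}.} Take $r, c, M$ from~\eqref{eq:les}, set $T := \ln(2M)/c$, and let $w \in B_P(\zstar,r)$. By~\eqref{eq:dissipation}, $\norm{\phi_{t+h}(w) - \phi_t(w)}_P \le \norm{\phi_h(w) - w}_P$. Dividing by $h$ and letting $h \to 0^+$ shows that the speed of $\phi_t(w)$ never exceeds $\norm{F(w)}_P$. In time $T$, this solution reduces its distance to $\zstar$ by at least half. Therefore
\begin{equation}
\label{eq:errorbound}
\tfrac12 \norm{w - \zstar}_P \le \norm{w - \phi_T(w)}_P \le T \norm{F(w)}_P .
\end{equation}
With $\ce := \beta/(4T^2)$, Lemma~\ref{lem:coco} now gives
\begin{equation}
\label{eq:local}
\ip{w - \zstar}{F(w)} \le -\beta\norm{F(w)}_P^2 \le -\ce \norm{w - \zstar}_P^2, \quad \text{for all } w \in B_P(\zstar,r).
\end{equation}

Consider a solution with $q := \norm{z(0) - \zstar}_P > 0$. By uniqueness of solutions, $d(t) := \norm{z(t) - \zstar}_P$ stays positive. At a fixed time, write $z = \zstar + d\,v$ with $\norm{v}_P = 1$, and let $w := \zstar + \min\{d,r\}\,v$. Either $z = w$ or $z - w$ is a positive multiple of $v$, so~\eqref{eq:coco} and then~\eqref{eq:local} yield
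\begin{equation}
\label{eq:sat}
\dot d = \ip{v}{F(z)} \le \ip{v}{F(w)} \le -\ce \min\{d, r\}.
\end{equation}
If $q \le r$, then $\dot d \le -\ce d$ for all $t \ge 0$. If $q > r$, then $d$ is decreasing, with $\dot d \le -\cl$ as long as $d \ge r$. Hence $d(t) \le \max\{q - \cl t, r\}$, which equals $q - \cl t$ for $t \le \tld$. From $\tld$ onward, $d \le r$ and so $\dot d \le -\ce d$. Integrating gives both bounds of Definition~\ref{def:linexp}.
\end{proof}

The proof is now complete. The following remarks compare the statement with that of~\cite{CRBR}.

\begin{rem}[Extended-valued $g$]
Finiteness of $g$ served only to ensure that $\Zstar \neq \emptyset$. Theorem~\ref{thm:main} therefore holds, with the same proof, for every convex, closed, and proper $g \colon \R^n \to \R \cup \{+\infty\}$ for which a stationary point exists. Item~\ref{item:conv} clearly requires this condition. By the sum rule, it holds whenever the relative interior of the domain of $g$ contains a solution of $Ax = b$.
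\end{rem}

\begin{rem}[Keeping the local rate]
The rate $\ce$ can be smaller than the rate $c$ in~\eqref{eq:les}, but $c$ is recovered after a delay $\tau := \ln(M)/c$. Indeed, for $q>r$ and $t \ge \tld$, restarting~\eqref{eq:les} at $\tld$ gives $d(t) \le r\min\{1, \e^{-c(t - \tld - \tau)}\}$. Thus $d(t) \le \linexp(t; q + \cl\tau, \cl, c, \tld + \tau)$ for all $t \ge 0$.
\end{rem}

\begin{rem}[The second norm]
\label{rem:norm}
In~\cite{CRBR}, the norm $\norm{\cdot}_{\loc}$ is chosen to make $F$ strongly infinitesimally contracting near $\zstar$. This means that its logarithmic norm satisfies $\mu_{\loc}(J) \le -c_0 < 0$ for $J = DF(z)$ and almost every $z$ near $\zstar$. If any norm has this property, then $\norm{\cdot}_P$ has it too. Indeed, $\mu_{\loc}(J) \le -c_0$ implies $\norm{Jv}_{\loc} \ge c_0 \norm{v}_{\loc}$ for all $v$, so $\norm{Jv}_P \ge c_1\norm{v}_P$ for some $c_1>0$ independent of $z$. Differentiating~\eqref{eq:coco} then gives $\ip{v}{Jv} \le -\beta\norm{Jv}_P^2 \le -\beta c_1^2 \norm{v}_P^2$. Nothing is therefore lost by working in one norm. Section~\ref{sec:counter} shows that possibly no norm has the property.
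\end{rem}

\section{Examples and Applications}
We give two examples concerning the stability hypothesis in item~\ref{item:rate}. Neither is needed for the proof.

\subsection{The LASSO with Affine Constraints}
Local exponential stability entered the proof only through~\eqref{eq:errorbound}. It is therefore \emph{equivalent} to an error bound $\norm{w - \zstar}_P \le \kappa \norm{F(w)}_P$ on some ball $B_P(\zstar,r)$, and one may take $\ce = \beta/\kappa^2$.

Let $f(x) = \frac12 x^\top W x$ with $W \succ 0$, and let $g = \alpha\norm{\cdot}_1$ with $\alpha>0$. For this problem, stability was checked numerically in~\cite{CRBR}. We claim that it holds if and only if the multiplier is unique. Necessity follows from item~\ref{item:rate}. For sufficiency, note that $\prox{\gamma g}$ acts on each coordinate by a continuous piecewise affine function with two kinks. Hence, for small $r$, we have $F(\zstar + sv) = sF(\zstar + v)$ whenever $\norm{v}_P = r$ and $s \in [0,1]$. If $\Zstar = \{\zstar\}$, then $\delta := \min_{\norm{v}_P = r}\norm{F(\zstar + v)}_P$ is positive, and the error bound holds with $\kappa = r/\delta$.

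\subsection{Exponential Stability without Local Strong Contractivity}
\label{sec:counter}
Let $n = m = 1$, $f(x) = x^2/2$, $A = 1$, $b = 0$, $\gamma = k = 1$, and
\[
g(x) = \sum_{j \ge 0} 2^{-j} \max\{0, |x| - 2^{-j}\}.
\]
The function $g$ is finite, even, and convex. It satisfies $\partial g(x) \subseteq [0,2x]$ for $x \ge 0$, and $\partial g(2^{-j}) = [2^{-j}, 2\cdot 2^{-j}]$. Consequently, $\sigma := \prox{g}$ is odd, obeys $y/3 \le \sigma(y) \le y$ for $y \ge 0$, and is constant on each interval $[2 \cdot 2^{-j}, 3 \cdot 2^{-j}]$. The PI--PGD reads
\[
\dot x = -x - \sigma(\lambda), \qquad \dot\lambda = -\sigma(\lambda).
\]
It follows that $|\lambda(t)| \le \e^{-t/3}|\lambda(0)|$ and $|x(t)| \le \e^{-t}|x(0)| + \frac32 \e^{-t/3}|\lambda(0)|$, so the origin is exponentially stable. However, $DF = \operatorname{diag}(-1,0)$ on the open strips $2\cdot 2^{-j} < \lambda < 3 \cdot 2^{-j}$, which meet every neighborhood of the origin. A matrix with a zero eigenvalue has nonnegative logarithmic norm for every norm. Thus the step in~\cite{CRBR} from local exponential stability to local strong contractivity requires additional regularity of $F$. The linear-exponential bounds hold regardless, by Theorem~\ref{thm:main}.

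\section{Discussion and Conclusions}
We proved the convergence theorem of~\cite{CRBR} for all $\gamma < 4/L$, and in a single norm, from the cocoercivity inequality~\eqref{eq:coco}. The same inequality covers the forward Euler scheme $z_{j+1} = z_j + hF(z_j)$, whose analysis was left open in~\cite{CRBR}. For $0 < h < 2\beta$ and $\zstar \in \Zstar$, it gives the Krasnosel'ski\u{\i}--Mann estimate
\[
\norm{z_{j+1} - \zstar}_P^2 \le \norm{z_j - \zstar}_P^2 - h(2\beta - h)\norm{F(z_j)}_P^2 .
\]
The proof of item~\ref{item:conv}, with a sum in place of the integral, then shows that $z_j$ converges to a stationary point.

The cancellation in Lemma~\ref{lem:coco} relies on the choices $\kp = \ki$ and $p = k/\gamma$ made in the theorem. We have not treated the other weights $p$ allowed in the auxiliary result~\cite[Lemma~2]{CRBR}. Unequal gains and nonlinear constraints, which lie outside the theorem, are left for future work.

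\end{document}
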